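# Missing Information and Particle Degeneracy: The Sampling Cost of the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential imputation and its resampled version, particle learning, estimate the marginal likelihood of a latent variable model (LVM) by integrating out the parameter and sampling the latent variables one at a time. Both have long been known to degenerate as the sample size $n$ grows, but the rate has remained open. This paper determines it for regular LVMs with independent observations and exponential-family complete data. First, without resampling, the critical number of particles is $n^{\operatorname{tr}R/2}$, where $R$ is the fraction of missing information, and the transition has a Gaussian profile. Second, with multinomial resampling after every observation, the critical number is $n$ up to logarithmic factors. Third, if we resample only at powers of two, $(\log n)^7$ particles suffice in every fixed dimension. The proofs build on the idea behind the generalized factorized information criterion: Laplace's method applied with the latent variables held fixed.

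## 1 Introduction

Bayesian comparison of LVMs requires the marginal likelihood $p(x_{\le n})$, an integral over a parameter $\theta\in\mathbb R^d$ and latent variables $z_1,\dots,z_n$. With a conjugate prior, the integral over $\theta$ is explicit once the latent variables are known. *Sequential imputation* (Kong, Liu and Wong, 1994) exploits this. It draws each $z_t$ from $p(z_t\mid x_{\le t},z_{<t})$ and averages the weight

$$W_n=\prod_{t=1}^n p(x_t\mid x_{<t},z_{<t})\tag{1}$$

over $N$ independent paths, called particles. Resampling the particles after every observation gives *particle learning* (Carvalho et al., 2010; see also Storvik, 2002; Fearnhead, 2004).

For example, in a Gaussian mixture model (MM), a particle stores the count and the first two moments of each cluster. It assigns each new observation to a cluster at random and never revises the assignment. One pass through the data yields an unbiased estimate of the marginal likelihood.

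The cost of never revising is poorly understood. Kong et al. (1994) showed that the variance of the normalized weights increases with $n$, without giving a rate. Chopin et al. (2010) and Kantas et al. (2015) showed by simulation that the resampled versions also degenerate. The usual stability theory for particle filters requires the past to be forgotten, which fails for a static parameter. To our knowledge, it is not known how fast $N$ must grow with $n$ for either method.

This paper answers the question using an idea of Hayashi, Maeda and Fujimaki (2015). To derive their generalized factorized information criterion (gFIC), they apply Laplace's method with the latent variables fixed. The posterior of the latent variables then becomes a factorized distribution with a bounded correction, governed by the complete-data information $F$. We use this to replace a posterior draw of $z_{\le n}$ by independent complete data, along which (1) can be evaluated. With $J$ the information in $x$ alone, we find that under the posterior

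$$\log\frac{W_n}{p(x_{\le n})}=\frac{\operatorname{tr}R}{2}\log n+O_P\big(\sqrt{\log n}\big),\qquad R=I-F^{-1}J.\tag{2}$$

Sequential imputation therefore needs $n^{\operatorname{tr}R/2+o(1)}$ particles.

The same replacement handles resampling. Particle learning needs about $n$ particles, so it is worse than no resampling whenever $\operatorname{tr}R<2$. A geometric resampling schedule needs only polylogarithmically many.

## 2 LVMs and Missing Information

Let $y=(x,z)$ take values in a product of Polish spaces. We assume **A1**: given $\theta$, the pairs $y_t$ are independent with density

$$p_\theta(x,z)=h(x,z)\exp\{\theta^\top T(x,z)-A(\theta)\},$$

a minimal exponential family with open natural parameter space in $\mathbb R^d$. The prior density is $p(\theta)$, and data densities without a subscript have $\theta$ integrated out. Define

$$F(\theta)=\operatorname{Cov}_\theta(T),\qquad J(\theta)=\operatorname{Cov}_\theta(E_\theta[T\mid x]),\qquad R(\theta)=I-F(\theta)^{-1}J(\theta).$$

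The observations are independent with density $p_0$. To allow label switching, we assume **A2**: there are $\theta_1,\dots,\theta_g$ with $p_{\theta_j}(x)=p_0(x)$, and weak convergence of $p_\theta(x)$ to $p_0(x)$ forces $\min_j|\theta-\theta_j|\to0$. We also assume **A3**: each $J(\theta_j)$ is positive definite, and the eigenvalues of $R(\theta_j)$ do not depend on $j$ and are not all zero. Lastly, **A4**: the prior is proper, and it is positive and Lipschitz near each $\theta_j$.

The eigenvalues of $R$ lie in $[0,1)$, so the two constants

$$\gamma=\tfrac12\operatorname{tr}R,\qquad\sigma^2=\operatorname{tr}(R-R^2)$$

are positive. All the methods we study are instances of the following algorithm.

> **Algorithm 1.** Input: data $x_{\le n}$, particle number $N$, resampling times $\mathcal T$.
>
> Set $\hat p=1$ and all weights $w^i=1$. For $t=1,\dots,n$:
> 1. Multiply each $w^i$ by $p(x_t\mid x_{<t},z^i_{<t})$.
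> 2. If $t\in\mathcal T$, multiply $\hat p$ by the mean weight, draw $N$ paths independently with probabilities proportional to the weights, and reset the weights to 1.
> 3. Draw each $z^i_t$ from $p(z_t\mid x_{\le t},z^i_{<t})$.
>
> Return $\hat p_n$, the product of $\hat p$ and the mean weight.

### 2.1 Examples

**MMs.** Take $K$ Gaussian components with unknown weights, means and covariances, and a Dirichlet–normal–Wishart prior. Suppose the true density has $K$ distinct components with positive weights. A1 and A4 are immediate. For A2, along a weakly convergent sequence the components with non-vanishing weight are tight, and identifiability of Gaussian mixtures determines their limits. For A3, nonzero polynomial multiples of distinct Gaussian densities are linearly independent, so $J$ is positive definite. Relabelling changes $R$ by a similarity, and $R\ne0$ when $K\ge2$.

**Random effects.** Let $z\sim N(\theta,I_d)$ and $x\mid z\sim N(z,\tau^2I_d)$, with a Gaussian prior. Then $R=\tau^2(1+\tau^2)^{-1}I_d$, so $\gamma=d/4$ when $\tau=1$.

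## 3 Derivation of the Critical Particle Numbers

Let $\rho_n=\hat p_n/p(x_{\le n})$, and let $N=N_n$ be deterministic. Probabilities refer to both the data and the algorithm, and $\Phi$ is the standard normal distribution function. The following theorem is our main result. All proofs are in Appendix A.

**Theorem 1.** *Assume A1–A4.*

*(a) If $\mathcal T=\emptyset$, then*
$$E\min(\rho_n,1)=\Phi\Big(\frac{\log N-\gamma\log n}{\sigma\sqrt{\log n}}\Big)+o(1).$$

*(b) If $\mathcal T=\{1,2,3,\dots\}$, then $\rho_n\to1$ in probability when $N/n\to\infty$, and $\rho_n\to0$ in probability when $N\le n/(\log n)^{13}$.*

*(c) If $\mathcal T=\{2,4,8,\dots\}$, then $\rho_n\to1$ in probability when $N\ge(\log n)^7$.*

Since $E\rho_n=1$, we have $E|\rho_n-1|=2-2E\min(\rho_n,1)$. Part (a) thus gives $\rho_n\to1$ for $N\ge n^{\gamma+\varepsilon}$ and $\rho_n\to0$ for $N\le n^{\gamma-\varepsilon}$.

### 3.1 Laplace's Method with Fixed Latent Variables

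Let $P_j$ be the law of independent complete data from $p_{\theta_j}$. Fix one $j$ and write $\theta_*$, $p_*$, $P_*$, $F$ and $J$ for the corresponding objects. The complete and observed scores are $u=T-E_*T$ and $\bar u=E_*[u\mid x]$. Put

$$S_t=\sum_{l\le t}u_l,\qquad\Delta_t=F^{-1}S_t/t,\qquad r_t=t^{-1/2}\log t.$$

For independent copies $w_l$ of a centered vector with covariance $V$, let $\chi_t[w]=t^{-1}(\sum_{l\le t}w_l)^\top V^+(\sum_{l\le t}w_l)$, where $V^+$ is the pseudoinverse. Define

$$\chi_{j,t}=\chi_t[\nabla\log p_{\theta_j}(x)],\qquad\chi_t=\max\{\chi_t[u],\ \chi_t[u-\bar u],\ \chi_{1,t},\dots,\chi_{g,t}\}.$$

All these scores have exponential moments. The law of the iterated logarithm and Doob's $L^4$ inequality give, under $P_*$,

$$\chi_t\le(2+o(1))\log\log t\ \text{ a.s.},\qquad\sup_{a\ge1}E\max_{a/2<t\le a}\chi_t^2<\infty.\tag{3}$$

The letters $c,C$ denote positive constants. In almost sure statements, $C$ and $O(1)$ may be random.

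The first lemma is the expansion underlying gFIC. It is uniform over paths, so we can apply it to every particle.

**Lemma 2.** *Uniformly over sequences $y_{\le t}$ with $|S_t|\le\sqrt{t\log t}$,*
$$\frac{p(y_{\le t})}{p_*(y_{\le t})}=\Big(\frac{2\pi}t\Big)^{d/2}p(\theta_*)\,|F|^{-1/2}e^{\chi_t[u]/2}(1+o(1)).$$
*The posterior $p(\theta\mid y_{\le t})$ has mass $O(e^{-c\log^2t})$ outside the ball $|\theta-\theta_*|\le r_t$. Conditioned on this ball, its mean is $\theta_*+\Delta_t+O(t^{-1}\log^4t)$.*

The counterpart for the observed data is classical.

**Lemma 3.** *Almost surely,*
$$\frac{p(x_{\le t})}{p_0(x_{\le t})}=\Big(\frac{2\pi}t\Big)^{d/2}\sum_jp(\theta_j)\,|J(\theta_j)|^{-1/2}e^{\chi_{j,t}/2}(1+o(1)).$$
*The $j$-th term is the contribution of a small fixed ball $U_j$ around $\theta_j$, and the posterior mass outside these balls is exponentially small. In probability, the posterior concentrates on $\{\theta_1,\dots,\theta_g\}$ at rate $t^{-1/2}$.*

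The powers of $t$ cancel in $p(z_{\le t}\mid x_{\le t})=p(y_{\le t})/p(x_{\le t})$. This yields two precise forms of the asymptotic factorization proposed by Hayashi et al. Let $Q$ be the law with density $p_0(x_{\le n})\,p(z_{\le n}\mid x_{\le n})$.

**Proposition 4.** *(i) If $0\le\varphi_n(y_{\le n})\le1$ and $E_{P_j}\varphi_n\to0$ for every $j$, then $E_Q\varphi_n\to0$.*

*(ii) If $n'=o(n)$, the law of $y_{\le n'}$ under $Q$ is within $o(1)$ in total variation of a mixture of its laws under $P_1,\dots,P_g$.*

**Proposition 5.** *Almost surely under $P_*$, for all $t\ge1$,*
$$K_t:=\sup_{t'>t}\frac{p(z_{\le t}\mid x_{\le t'})}{p(z_{\le t}\mid x_{\le t})}\le Ce^{\chi_t}.$$

Thus future observations, however numerous, raise the posterior density of the whole past path by a factor that is bounded in probability. This property takes the place of forgetting in our analysis.

### 3.2 The Case without Resampling

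The weight (1) scores a forecaster who predicts $x_{t+1}$ from $t$ complete observations. The next lemma evaluates any forecaster close to this one.

Work under $P_*$. Let $(\mathcal F_t)$ be a filtration to which $(y_t)$ is adapted, with $y_{t+1}$ independent of $\mathcal F_t$. Let $\nu_t$ be $\mathcal F_t$-measurable distributions of $\theta$. Call $\nu_t$ *accurate* if its mass outside $|\theta-\theta_*|\le r_t$ is at most $t^{-4}$, and its mean conditioned on this ball is within $t^{-1/2}(\log t)^{-3}$ of $\theta_*+\Delta_t$. Set

$$\ell_t=\Delta_t^\top\bar u_{t+1}-\tfrac12\Delta_t^\top J\Delta_t,\qquad e_t=\mathbf 1\{\nu_t\text{ accurate}\}\Big(\log\int\frac{p_\theta(x_{t+1})}{p_0(x_{t+1})}\nu_t(d\theta)-\ell_t\Big).$$

**Lemma 6.** *As $a\to\infty$, $\sup_{a'\ge a}|\sum_{t=a}^{a'}e_t|\to0$ in probability, uniformly over the choice of $(\mathcal F_t,\nu_t)$.*

Define $\omega_n=W_n/p(x_{\le n})$, $v=\bar u-JF^{-1}u$, and the martingale $M_n=\sum_{t<n}\Delta_t^\top v_{t+1}$.

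**Proposition 7.** *Almost surely under $P_*$,*
$$\Big|\sum_{t<n}\ell_t+\Big(\frac d2-\gamma\Big)\log n-M_n\Big|\le\frac{\chi_n}2+O(1),\tag{4}$$
$$|\log\omega_n-\gamma\log n-M_n|\le\frac{\chi_n}2+O(1).\tag{5}$$
*Moreover, $E(M_n-M_{n'})^2\le C\log(n/n')$ for $n'\le n$, and $M_n/\sqrt{\log n}\Rightarrow N(0,\sigma^2)$.*

Proposition 4 carries this result over to $Q$, which gives (2) and leads to Theorem 1(a).

### 3.3 The Cases with Resampling

Let $1=t_0<t_1<\dots<t_m=n$, where $t_1,\dots,t_{m-1}$ are the resampling times strictly between $1$ and $n$. Given a reference path $z^*$, the *conditional algorithm* forces particle 1 to follow $z^*$. The other $N-1$ particles are resampled from all $N$ and propagated as usual. Write $E^{\rm c}$ for its expectation given $(x,z^*)$. The following identity is due to Andrieu, Doucet and Holenstein (2010).

**Lemma 8.** *For $f\ge0$,*
$$E[\rho_nf(\rho_n)\mid x_{\le n}]=\int p(z^*\mid x_{\le n})\,E^{\rm c}f(\rho_n)\,dz^*.$$

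By Proposition 4, we may therefore study the conditional algorithm with a reference path drawn from $P_*$. The sufficient conditions in Theorem 1 come from the next bound.

**Lemma 9.** *With $K_t$ and $\omega_t$ evaluated along $z^*$,*
$$E^{\rm c}\rho_n\le\exp\Big(\frac1N\sum_{k=1}^mB_k\Big),\qquad B_k=K_{t_k-1}\,\frac{\omega_{t_k-1}}{\omega_{t_{k-1}}}.$$

The necessary condition in (b) comes from coalescence. Once $t$ is much larger than $N$, almost every particle has branched off the reference path recently. The population then predicts like a single path, and Lemma 6 applies to it.

## 4 Relationship with EM

The matrix $R$ is the Jacobian of the population EM update at the true parameter (Dempster, Laird and Rubin, 1977). Its largest eigenvalue is the local convergence rate of EM. Theorem 1(a) gives its trace a computational meaning as well: each eigenvalue $\lambda$ multiplies the cost of sequential imputation by $n^{\lambda/2}$.

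| Resampling | Particles that suffice | Particles that fail |
|---|---|---|
| Never | $n^{\operatorname{tr}R/2+\varepsilon}$ | $n^{\operatorname{tr}R/2-\varepsilon}$ |
| Every step | $N/n\to\infty$ | $n/(\log n)^{13}$ |
| Powers of two | $(\log n)^7$ | not studied |

*Table 1: Particle numbers for estimating the marginal likelihood with vanishing relative error.*

In the random effects model with $\tau=1$ and $d=2$, sequential imputation needs about $\sqrt n$ particles, and resampling at every step raises this to about $n$. For $d=12$, the same change lowers the requirement from $n^3$ to $n$. With the geometric schedule, $O(n\log^7n)$ particle updates suffice in both cases.

## 5 Related Work

**FIC and latent variable estimation.** Hayashi et al. (2015) use the conditional Laplace expansion for model selection and do not consider sampling. Yamazaki (2014) shows that, in regular models, the expected Kullback–Leibler divergence between the true conditional law of the latent variables and their posterior tends to $\frac12\log|FJ^{-1}|$. Propositions 4 and 5 are related to this bounded gap, but we also need control over all later times.

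**Importance sampling and prediction.** Chatterjee and Diaconis (2018) show that the required sample size is determined by the log-weight under the target. The truncation in our proof of (a) follows their principle, and our contribution there is the law of the log-weight. Logarithmic prediction losses with a variance ratio as coefficient appear in the study of plug-in codes by Grünwald and de Rooij (2005).

**Particle filters.** The closest rate result we know is that of Chopin (2004). When $\theta$ itself is sampled once and reweighted, the variance is inflated by order $n^{d/2}$. Theorem 1(a) concerns the method that integrates $\theta$ out, and its exponent $\gamma$ is strictly below $d/2$. Cérou, Del Moral and Guyader (2011) prove that $N\gg n$ suffices under mixing conditions, which exclude the present setting. Expansions like the one behind Lemma 9 are used by Andrieu, Lee and Vihola (2018). Geometrically spaced resampling arises in Chopin (2002), where it is combined with Markov chain moves that revisit the data. Theorem 1(c) needs no such moves.

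## 6 Conclusion

Laplace's method with fixed latent variables reduces the degeneracy of sequential imputation to a prediction problem for independent data. This gave the exact exponent $\operatorname{tr}R/2$ without resampling, the exponent 1 for particle learning, and a polylogarithmic bound for geometric resampling.

The logarithmic powers in (b) and (c) have not been optimized. Overfitted models, state-space models and resampling schemes other than multinomial are not covered.

## A Proofs

Write $\delta=\theta-\theta_*$ and define the convex functions

$$\psi(\delta)=\log E_*e^{\delta^\top u},\qquad\psi_x(\delta)=\log E_*[e^{\delta^\top(u-\bar u)}\mid x].$$

Then

$$\log\frac{p_\theta(y)}{p_*(y)}=\delta^\top u-\psi(\delta),\qquad\log\frac{p_\theta(z\mid x)}{p_*(z\mid x)}=\delta^\top(u-\bar u)-\psi_x(\delta).\tag{6}$$

Choose $r>0$ so small that $b(x)=E_*[e^{3r|u|}\mid x]$ has a finite fourth moment. For $|\delta|\le r$ and $k\le3$, Jensen's inequality gives

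$$E_\theta[|u|^k\mid x]\le E_*[|u|^ke^{r|u|}\mid x]\;E_*[e^{r|u|}\mid x]\le Cb(x).$$

Hence, on this ball, the first three derivatives of $\psi_x$ and of $\log p_\theta(x)$ are bounded by $Cb(x)$. So are those of $p_\theta(x)/p_0(x)=E_*[e^{\delta^\top u-\psi(\delta)}\mid x]$.

**Proof of Lemma 2.** The ratio equals $\int e^{\delta^\top S_t-t\psi(\delta)}p(\theta)\,d\theta$, where $\psi(\delta)=\frac12\delta^\top F\delta+O(|\delta|^3)$. For $|\delta|\ge r_t$, convexity gives $\psi(\delta)\ge cr_t|\delta|$. The exponent is then at most $-c\log^2t$ for large $t$.

For $|\delta|\le r_t$, the integrand is

$$p(\theta_*)\exp\{\delta^\top S_t-\tfrac t2\delta^\top F\delta\}\,\big(1+O(t^{-1/2}\log^3t)\big).$$

The corresponding Gaussian law $N(\Delta_t,(tF)^{-1})$ has mass $O(e^{-c\log^2t})$ outside the ball. Integration gives the first two claims. The error in the conditional mean is of order $r_t\cdot t^{-1/2}\log^3t$. ∎

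**Proof of Lemma 3.** Apply the law of the iterated logarithm to the Hessian and the strong law to $b$. Almost surely, uniformly in $|\delta|\le r$,

$$\log\frac{p_\theta(x_{\le t})}{p_0(x_{\le t})}=\delta^\top\sum_{l\le t}\bar u_l-\frac t2\delta^\top J\delta+O\big(\sqrt t\log t\,|\delta|^2+t|\delta|^3\big).\tag{7}$$

The remainder is $o(1)$ for $|\delta|\le r_t$. On the rest of a sufficiently small fixed ball, (3) bounds the right side by $-ct|\delta|^2\le-c\log^2t$. Gaussian integration gives the contribution of each $U_j$. The Gaussian centers are within $O_P(t^{-1/2})$ of the $\theta_j$, which gives the concentration rate inside the balls.

By A2, the marginals with $\theta\notin\bigcup_jU_j$ lie outside a weak neighborhood of $p_0$ defined by finitely many bounded continuous functions. Hoeffding's inequality gives tests against them with both error probabilities at most $Ce^{-2ct}$. The integral of the likelihood ratio over these $\theta$, multiplied by the indicator of acceptance, thus has mean at most $Ce^{-2ct}$. By Markov's inequality and the Borel–Cantelli lemma, the integral is eventually at most $e^{-ct}$. ∎

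**Proof of Proposition 4.** Under $Q$, we can generate $z_{\le n}$ by drawing $\theta$ from $p(\theta\mid x_{\le n})$ and then drawing from $p_\theta(z_{\le n}\mid x_{\le n})$.

(i) Fix $\varepsilon>0$. Let $D_n$ be the union of the balls of radius $a/\sqrt n$ around the $\theta_j$. By Lemma 3, for large $a$ and $n$, with probability at least $1-\varepsilon$ the posterior mass of $D_n$ exceeds $1-\varepsilon$ and $p(x_{\le n})\ge cn^{-d/2}p_0(x_{\le n})$. Therefore

$$E_Q\varphi_n\le2\varepsilon+c^{-1}n^{d/2}\int_{D_n}E_\theta\varphi_n\;p(\theta)\,d\theta\le2\varepsilon+C_a\sup_{\theta\in D_n}E_\theta\varphi_n.$$

On the $j$-th ball, the complete-data likelihood ratio has second moment $\exp\{n(\psi(2\delta)-2\psi(\delta))\}\le C_a$ under $P_j$. By the Cauchy–Schwarz inequality, the supremum tends to zero.

(ii) On the $j$-th ball, the Kullback–Leibler divergence between $p_{\theta_j}(z_{\le n'}\mid x_{\le n'})$ and $p_\theta(z_{\le n'}\mid x_{\le n'})$ is

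$$\sum_{l\le n'}\psi_{x_l}(\delta)\le\frac{Ca^2}n\sum_{l\le n'}b(x_l)=o_P(1).$$

So, given $x_{\le n}$, the law of $z_{\le n'}$ is within $o_P(1)$ of $\sum_j\alpha_jp_{\theta_j}(z_{\le n'}\mid x_{\le n'})$, where $\alpha_j$ is the posterior mass of $U_j$. By Lemma 3, $\alpha_j$ is, up to $o_P(1)$, a bounded continuous function of the normalized score sums. Deleting the first $n'$ observations changes those sums by $o_P(1)$. We may therefore replace the $\alpha_j$ by weights independent of $x_{\le n'}$ and average over them. ∎

**Proof of Proposition 5.** The numerator of $K_t$ is an average of $p_\theta(z_{\le t}\mid x_{\le t})$ over $\theta$. By (6), $\log\{p_\theta(z_{\le t}\mid x_{\le t})/p_*(z_{\le t}\mid x_{\le t})\}$ is concave in $\delta$. Since $\operatorname{Cov}(u-\bar u)=F-J$, it depends only on the projection of $\delta$ onto the range of $F-J$.

On that range it has the expansion (7), with $u-\bar u$ and $F-J$ in place of $\bar u$ and $J$. For large $t$ it is negative on $|\delta|=r_t$, and hence beyond that sphere by concavity. Its supremum is therefore at most $\chi_t/2+o(1)$. Lemmas 2 and 3 give

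$$\frac{p_*(z_{\le t}\mid x_{\le t})}{p(z_{\le t}\mid x_{\le t})}=\frac{p(x_{\le t})/p_0(x_{\le t})}{p(y_{\le t})/p_*(y_{\le t})}\le Ce^{\chi_t/2}.$$

This proves the bound for large $t$.

It remains to show that each $K_t$ is finite almost surely. The function $p_\theta(z_{\le t}\mid x_{\le t})$ is bounded on $\bigcup_jU_j$ by continuity. Sum the contribution of the complement over $t'$ and integrate it over $z_{\le t}$. The result is the sum of the posterior masses of the complement, which is finite by Lemma 3. ∎

**Proof of Lemma 6.** Multiply every quantity below by the $\mathcal F_t$-measurable indicator that $\nu_t$ is accurate. Then $|\Delta_t|\le2r_t$. Let $1+\zeta_t$ be the integral in $e_t$ with $\nu_t$ conditioned on the ball, and write $b=b(x_{t+1})$. Taylor's theorem gives

$$\zeta_t=\Delta_t^\top\bar u_{t+1}+\xi_t,\qquad|\xi_t|\le Ct^{-1/2}(\log t)^{-3}b,\qquad|\zeta_t|\le Cr_tb.$$

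The densities have a common support, so $E[\zeta_t\mid\mathcal F_t]=0$ and hence $E[\xi_t\mid\mathcal F_t]=0$.

The part of the original integral outside the ball has mean at most $t^{-4}$. With probability tending to one as $a\to\infty$, this part is at most $t^{-2}$ and $b\le t^{1/4}$ for all $t\ge a$. On that event $|\zeta_t|\le\frac12$, and

$$e_t=\xi_t-\tfrac12\big[(\Delta_t^\top\bar u_{t+1})^2-\Delta_t^\top J\Delta_t\big]+O\Big(\frac{b^2}{t\log^2t}+r_t^3b^3+t^{-2}\Big).$$

The first two terms are martingale differences with summable variances, and the bound on the last term has summable means. Doob's and Markov's inequalities finish the proof. None of these bounds depends on $(\mathcal F_t,\nu_t)$. ∎

**Proof of Proposition 7.** For a symmetric matrix $H$, put $V_t=S_t^\top HS_t/t$. Then

$$V_{t+1}-V_t=-\frac{S_t^\top HS_t}{t(t+1)}+\frac{2S_t^\top Hu_{t+1}+u_{t+1}^\top Hu_{t+1}}{t+1}.$$

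The series $\sum_t(u_t^\top Hu_t-\operatorname{tr}HF)/t$ converges almost surely. Replacing $t+1$ by $t$ in the denominators causes errors with summable absolute means. Thus

$$\sum_{t<n}\frac{S_t^\top HS_t}{t^2}=\operatorname{tr}(HF)\log n+2\sum_{t<n}\frac{S_t^\top Hu_{t+1}}t-V_n+O(1)\quad\text{a.s.}\tag{8}$$

Take $H=F^{-1}JF^{-1}$. Then $\operatorname{tr}(HF)=d-2\gamma$, and $0\le V_n\le\chi_n$ because $J\preceq F$. We obtain

$$\sum_{t<n}\ell_t=-\Big(\frac d2-\gamma\Big)\log n+M_n+\frac{V_n}2+O(1),$$

which gives (4).

By Lemma 2 and (3), $\nu_t=p(\theta\mid y_{\le t})$ is almost surely accurate for all large $t$. Lemma 6 implies that $\sum_te_t$ converges almost surely, so $\log\{W_n/p_0(x_{\le n})\}=\sum_{t<n}\ell_t+O(1)$. Lemma 3 now gives

$$\log\omega_n=\gamma\log n+M_n+\tfrac12\big(V_n-\max_j\chi_{j,n}\big)+O(1),$$

and (5) follows.

The increments of $M$ have second moments $O(1/t)$ and fourth moments $O(1/t^2)$. This gives the variance bound and Lyapunov's condition. Since $\operatorname{Cov}(\bar u,u)=J$, we have $\operatorname{Cov}(v)=J-JF^{-1}J$. By (8) with $H=F^{-1}\operatorname{Cov}(v)F^{-1}$, the predictable variation of $M_n$ is $\sigma^2\log n+O_P(\sqrt{\log n})$. The martingale central limit theorem applies. ∎

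For the next two proofs, let $q(z_{\le t})=\prod_{l\le t}p(z_l\mid x_{\le l},z_{<l})$. The chain rule gives

$$q(z_{<t})W_t=p(x_{\le t},z_{<t}),\qquad q(z_{\le t})\,\omega_t=p(z_{\le t}\mid x_{\le t}).\tag{9}$$

Block $k$ of the algorithm draws $z_{t_{k-1}},\dots,z_{t_k-1}$ and assigns the weight $G_k=W_{t_k}/W_{t_{k-1}}$. Hence $\hat p_{t_l}=p(x_1)\prod_{k\le l}N^{-1}\sum_iG_k^i$. The last variable $z_n$ does not affect $\hat p_n$.

**Proof of Lemma 8.** Select a final particle with probability proportional to $G_m$, and let $z^*$ be its path. Multiplying the joint law by $\hat p_n$ cancels the denominators of the $m$ selection probabilities along its lineage. By (9), what remains is $N^{-m}p(x_{\le n},z^*_{<n})$ times the law of the conditional algorithm with the reference path in the selected positions. All $N^m$ sequences of positions give the same law of $\hat p_n$. Sum over them and divide by $p(x_{\le n})$. ∎

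**Proof of Lemma 9.** Let $\Gamma_k(f)=\hat p_{t_{k-1}}N^{-1}\sum_iG_k^if(z^i)$, with $\Gamma_0(1)=p(x_1)$. Let $L_kf$ be the integral of $G_kf$ over the proposal in block $k$. Conditionally on the earlier blocks, the mean of $\Gamma_k(f)$ is

$$N^{-1}\Gamma_{k-1}(1)\,G_k(z^*)f(z^*)+(1-N^{-1})\,\Gamma_{k-1}(L_kf).$$

Iterate this identity and bound the factors $1-N^{-1}$ by one. This gives

$$E^{\rm c}\hat p_{t_l}\le p(x_{\le t_l})+\frac1N\sum_{k\le l}E^{\rm c}\hat p_{t_{k-1}}\;G_k(z^*)\;p(x_{t_k+1},\dots,x_{t_l}\mid x_{\le t_k},z^*_{<t_k}).$$

Put $a_l=E^{\rm c}\hat p_{t_l}/p(x_{\le t_l})$, so that $a_0=1$. By (9),

$$a_l\le1+\frac1N\sum_{k\le l}a_{k-1}\frac{p(z^*_{<t_k}\mid x_{\le t_l})}{q(z^*_{<t_k})\,\omega_{t_{k-1}}}\le1+\frac1N\sum_{k\le l}a_{k-1}B_k.$$

Induction gives $a_m\le\prod_k(1+B_k/N)$. ∎

**Proof of Theorem 1(a).** Let $n'=\lfloor n/\log n\rfloor$. By Proposition 7, $\log\omega_n-\log\omega_{n'}=o_P(\sqrt{\log n})$ under each $P_j$, and hence under $Q$ by Proposition 4(i). Proposition 4(ii) transfers the limit law of $\log\omega_{n'}$. Therefore, under $Q$,

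$$\frac{\log\omega_n-\gamma\log n}{\sqrt{\log n}}\Rightarrow N(0,\sigma^2).\tag{10}$$

Given the data, $\rho_n$ is the average of $N$ independent copies of $\omega_n$ under $q$. By (9), $\omega_n$ is the density of the posterior with respect to $q$. Put $a=\log n$ and split the average into three parts.

- Terms with $\omega_n\le N/a$ contribute conditional mean $Q(\omega_n\le N/a\mid x_{\le n})$ and conditional variance at most $1/a$.
- Terms with $N/a<\omega_n\le Na$ contribute mean $Q(N/a<\omega_n\le Na)$, which tends to zero by (10).
- A term exceeding $Na$ occurs with probability at most $1/a$, by Markov's inequality.

Thus $\rho_n=Q(\omega_n\le N/a\mid x_{\le n})+o_P(1)$, and $E\min(\rho_n,1)=Q(\omega_n\le N/a)+o(1)$. The distribution functions in (10) converge uniformly, which proves (a). ∎

**Proof of sufficiency in Theorem 1(b) and (c).** It is enough to show that $\sum_kB_k=o_P(N)$ under each $P_j$. Indeed, Lemma 9 and Proposition 4(i) then give $E^{\rm c}\rho_n\le1+o_P(1)$ under $Q$. By Lemma 8 and Jensen's inequality,

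$$E\sqrt{\rho_n}=E_QE^{\rm c}\rho_n^{-1/2}\ge E_Q(E^{\rm c}\rho_n)^{-1/2}\ge1-o(1).$$

Hence $E(\sqrt{\rho_n}-1)^2=2-2E\sqrt{\rho_n}\to0$.

For (b), $\sum_kB_k=\sum_{t<n}K_t\le C\sum_{t\le n}e^{\chi_t}$ by Proposition 5. By (3) and a union bound, with probability $1-O(1/a)$ we have $\chi_t\le a+k/2$ for all $k\ge0$ and all $t\in(2^{-k-1}n,2^{-k}n]$. Since $\sum_k2^{-k}e^{k/2}<\infty$, it follows that $\sum_kB_k=O_P(n)$.

For (c), let $s$ be a large power of two and put $\kappa=\log\log s$. The eigenvalues of $F^{-1}\operatorname{Cov}(v)=R-R^2$ are at most $\frac14$. So, for $s\le t<2s$, on the event $\chi_t\le3\kappa$,

$$\log E[e^{2\Delta_t^\top v_{t+1}}\mid y_{\le t}]\le\tfrac12\Delta_t^\top F\Delta_t+O(|\Delta_t|^3)\le\frac{3\kappa}{2t}+O\big((\kappa/t)^{3/2}\big).$$

These bounds sum to at most $1.1\kappa$. Delete the increments of $M$ for which $\chi_t>3\kappa$. By the maximal inequality for nonnegative supermartingales, the resulting martingale rises by more than $1.5\kappa$ on $[s,2s]$ with probability at most $(\log s)^{-1.9}$. This is summable over powers of two, and by (3) no increment is deleted for large $s$.

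Almost surely, therefore, $\max_{s\le t\le2s}(M_t-M_s)\le1.5\log\log s$ for all large such $s$. Proposition 5, (5) and (3) now give

$$B_k\le C\exp\big\{\tfrac32\chi_{t_k-1}+\tfrac12\chi_{t_{k-1}}+M_{t_k-1}-M_{t_{k-1}}\big\}\le C(\log n)^{5.5+o(1)}.$$

There are $O(\log n)$ blocks, so $\sum_kB_k=o(\log^7n)$ almost surely. ∎

**Proof of necessity in Theorem 1(b).** By Lemma 8, $E\min(\rho_n,1)=E_QE^{\rm c}\min(1,1/\rho_n)$. By Proposition 4(i), it is enough to show that $\rho_n\to\infty$ in probability in the conditional algorithm when $y^*=(x,z^*)$ has law $P_*$.

Let $\mathcal F_t$ be generated by $y^*_{\le t}$ and the particle system through step $t$. Define

$$\nu_t=\frac1N\sum_ip(\theta\mid x_{\le t},z^i_{\le t}),\qquad\Lambda_t=\frac{\hat p_t}{p_0(x_{\le t})}.$$

Then $\Lambda_{t+1}/\Lambda_t=\int p_\theta(x_{t+1})\nu_t(d\theta)/p_0(x_{t+1})$, so $\Lambda_t$ is a martingale with mean one. Set

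$$n_0=\lfloor n/\sqrt{\log n}\rfloor,\qquad L=\lceil n/\log^{11}n\rceil,\qquad D=\sqrt L\,\log^2n.$$

Let $S_t$ refer to the reference path and $S_t^i$ to particle $i$. Let $\mathcal G_t$ be the event that $|S_s|\le\frac12\sqrt{s\log s}$ for $n_0/2\le s\le t$. By (3), $P(\mathcal G_n)\to1$.

*Step 1: lower bounds on $\Lambda_t$.* Lemma 8 at horizon $t$, with $f(\rho)=1/\rho$, gives

$$E\Big[\frac{p(y^*_{\le t})}{p_*(y^*_{\le t})}\,\Lambda_t^{-1}\Big]=1.$$

Apply Markov's inequality and Lemma 2. We get $\Lambda_{n_0}^{-1}=O_P(n_0^{d/2})$. Also, with probability tending to one, $\Lambda_t\ge cn^{-d/2-2}$ for all $t\in[n_0,n]$.

*Step 2: the particles stay near the reference path.* Let $\beta_t$ be the fraction of particles with $|S^i_t-S_t|>D$. For $\varphi\ge0$, put $\mathcal E_t(\varphi)=E[\Lambda_tN^{-1}\sum_i\varphi(x_{\le t},z^i_{\le t},z^*_{\le t})]$. The factor $\Lambda_t/\Lambda_{t-1}$ cancels both the resampling denominator and the density of $x_t$. Therefore

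$$\mathcal E_t(\varphi)=\frac1NE[\Lambda_t\varphi(x_{\le t},z^*_{\le t},z^*_{\le t})]+\Big(1-\frac1N\Big)\mathcal E_{t-1}(\mathcal K\varphi),$$

where the Markov kernel $\mathcal K$ draws $y_t$ from $p(y_t\mid y_{<t})$ and then $z_t^*$ from $p_*(\cdot\mid x_t)$. Iterating $L$ times gives, for $t\in[n_0,n]$,

$$E[\Lambda_t\beta_t\mathbf 1_{\mathcal G_t}]\le\Big(1-\frac1N\Big)^L+\max_{t-L<s\le t}E[\Lambda_s\mathbf 1_{\mathcal G_s}\eta_{s,t}].\tag{11}$$

Here $\eta_{s,t}$ is the probability of the event

$$\Big|\sum_{s<l\le t}\{u(x_l,z_l)-u(x_l,z_l^*)\}\Big|>D$$

when $\theta\sim p(\theta\mid y^*_{\le s})$, the pairs $(x_l,z_l)$ are drawn independently from $p_\theta$, and $z_l^*\sim p_*(\cdot\mid x_l)$.

If $\theta=\theta_*$, the summands are independent and centered with exponential moments. Bernstein's inequality then bounds the probability by $Ce^{-c\log^2n}$. If $|\theta-\theta_*|\le r_s$, the likelihood ratio with respect to that case has second moment at most $e^{CLr_s^2}=O(1)$. The Cauchy–Schwarz inequality gives a bound of the same form. On $\mathcal G_s$, the remaining $\theta$ have posterior mass $O(e^{-c\log^2n})$ by Lemma 2.

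Finally, $L/N\ge\log^2n$. Hence the right side of (11) is $O(e^{-c\log^2n})$. Together with Step 1, this shows that, with probability tending to one, $\beta_t\le n^{-5}$ for all $t\in[n_0,n]$.

*Step 3: the population predicts like one path.* For $t\in[n_0,n]$ we have $D/\sqrt t=O((\log n)^{-13/4})$. On $\mathcal G_n$, Lemma 2 thus applies to every particle not counted in $\beta_t$. The conditional posterior mean of such a particle is

$$\theta_*+\Delta_t+O(D/t+t^{-1}\log^4t)=\theta_*+\Delta_t+o\big(t^{-1/2}\log^{-3}t\big).$$

So, with probability tending to one, $\nu_t$ is accurate for all $t\in[n_0,n]$. Lemma 6, (4) and the variance bound for $M$ give

$$\log\frac{\Lambda_n}{\Lambda_{n_0}}=-\Big(\frac d2-\gamma\Big)\log\frac n{n_0}+O_P\Big(\sqrt{\log(n/n_0)}\Big).$$

By Lemma 3, $\log\rho_n=\log\Lambda_n+\frac d2\log n+O_P(1)$. Using the bound on $\Lambda_{n_0}$ from Step 1,

$$\log\rho_n\ge\gamma\log\frac n{n_0}-O_P\Big(\sqrt{\log(n/n_0)}\Big).$$

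Since $\gamma>0$ and $n/n_0\to\infty$, the right side tends to infinity in probability. ∎
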